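# Accuracy of TD(0) Stationary Solutions under Polynomial Mixing with ReLU Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of nonlinear TD(0) often measure the distance to a stationary solution and presume that this solution approximates the value function $V$. We determine the error $\mathcal E_n$ of the best stationary solution for ReLU networks on an interval, with an affine term and $n$ fully trained hidden units. Suppose that the transition density is smooth on each side of the diagonal and jumps by $j$ across it. For generic rewards, we show that $n^2\mathcal E_n$ converges to an explicit constant. Between inflection points of $V$, the knots of accurate stationary solutions have limiting density proportional to
$$
\big(m(s)V''(s)^2\big)^{1/5}\exp\Big(-\frac{\gamma}{10}\int_0^s j\Big),
$$
where $m$ is the invariant density and $\gamma$ is the discount. The first factor is the optimal density, and the second comes from bootstrapping. For strongly convex $V$ and a bottleneck that takes $\tau$ steps to cross, the second factor multiplies the error by $\exp(\gamma\tau/5+O(\log\tau))$. At $\tau=\infty$ the chain mixes polynomially, with any prescribed exponent $\beta>1$. The error of every stationary solution is then bounded below uniformly in the width, for every positive discount and an open dense set of smooth rewards.

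## 1 Introduction

Temporal difference learning (Sutton, 1988) estimates a value function by regressing each prediction on a target built from the next prediction. With linear features, its theory has two halves. The iterates converge to a fixed point, and the error of that point is at most $1/(1-\gamma)$ times the best error in the class (Tsitsiklis and Van Roy, 1997). The second half holds however slowly the chain mixes.

Sridhar and Johansen (2025) study the first half for nonlinear models and polynomially mixing data. They assume that a stationary solution exists, interpret it as an approximation of the value function, and propose the effect of ReLU architecture as future work. In their account, slow mixing affects only the speed at which the solution is reached. We ask whether it also affects the solution: *when the features are trained, how accurate is the best stationary solution, and can a slow region of the chain spoil it?*

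We answer this for one hidden layer and a one-dimensional state. For a broad class of nonreversible chains, we construct stationary solutions of the optimal order $n^{-2}$ and find the exact constant (Theorem 6.2). For a family of bottleneck chains, we show that reaching a fixed small error requires width exponential in the crossing time. In the polynomially mixing member of the family, no width suffices (Theorem 7.3). With frozen, equally spaced knots, the linear bound gives vanishing error on that same chain.

The cause is a small imbalance at each knot. Stationarity forces the cells between knots to shrink against the direction in which the chain travels, and this effect compounds along the state space.

**Notations.** The norm $\|\cdot\|$ is that of $L^2(\mu)$, where $\mu$ is the invariant law. Integrals with no measure shown are Lebesgue integrals. The *knots* of a continuous piecewise affine function are the points of $(0,1)$ where its slope changes. They divide the interval into *cells*. For a cell $I=[x,y]$ we write $h=y-x$. Positive constants $c,C$ may change between lines and never depend on the width or on the cells. We write $A\asymp B$ if $cB\le A\le CB$.

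## 2 Related Work

We know of no earlier result that determines the best error among stationary solutions of a fully trained finite network on a nonreversible chain. The closest results are as follows.

Tsitsiklis and Van Roy (1997) prove the linear bound and give a divergent nonlinear example with a specially designed spiral parametrization. Ollivier (2018) shows that the mean TD dynamics is a gradient flow on reversible chains. We use a standard architecture and identify the part of the irreversibility that affects its asymptotic accuracy.

Cai et al. (2019) and Tian et al. (2023) bound the error of wide networks whose parameters are projected onto a ball around their initialization. We study the unconstrained stationarity equation over the whole parameter space.

Brandfonbrener and Bruna (2020) bound the limit inferior of the error for homogeneous networks with a linear term. Their benchmark is the linear term alone. Ours is the best network of the same width.

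Agazzi and Lu (2021) obtain accurate fixed points in a lazy regime, under smoothness and rank hypotheses. They also show that mean-field fixed points with a full support property are exact. Settai et al. (2026) analyze noisy TD in the mean-field regime. Theorem 7.3 shows that stationary solutions of finite width need not approach the exact solution as the width grows.

Our methods draw on numerical analysis. The case $\gamma=0$ is free-knot spline approximation, where the optimal knot density is classical (McClure, 1975; Barrow and Smith, 1978). Barrow et al. (1978) treat the equations that match cellwise projections by topological degree. The use of discontinuous tangent spaces is also standard for moving finite elements (Baines, 1994), whose nodes are known to pile up in convection problems (Miller, 2005). The effect studied here is an analogue of that phenomenon.

**Comparison Summary.** Table 1 compares the settings. Our state space is more restrictive, and in return the answer is exact.

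| Authors | T.–V.R. (1997) | C. (2019) | B.–B. (2020) | A.–L. (2021) | This paper |
|---|---|---|---|---|---|
| Function class | Linear | Wide ReLU | Homogeneous | Lazy or mean-field | Finite ReLU |
| No projection | ✓ | ✗ | ✓ | ✓ | ✓ |
| Benchmark | Best in class | Linearized class | Linear term | Tangent space or $V$ | Best in class |
| Object studied | Iterates | Iterates | Mean flow | Mean flow | Stationary solutions |

*Table 1: Accuracy guarantees for on-policy TD learning.*

**Polynomial vs. Geometric Mixing.** Our bottleneck is a random analogue of the intermittent maps of Pomeau and Manneville (1980). The chain escapes slowly from one endpoint, which produces both the polynomial mixing and the error floor. We do not claim that every polynomially mixing chain has such a floor.

## 3 Problem Setup

### 3.1 Markov Reward Process (MRP)

The state space is $[0,1]$ or $(0,1]$. The chain has transition operator $P$ and an invariant law $\mu$ with density $m$, so $\|P\|\le1$. The reward $r$ is bounded and continuous, $\gamma\in[0,1)$, and $V=(I-\gamma P)^{-1}r$.

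### 3.2 TD(0) with ReLU Function Approximation

The network of width $n$ is
$$
f_\theta(s)=b_0+w_0s+\sum_{i=1}^n v_i\,(w_is+b_i)_+ .
$$
All parameters are trained by
$$
\theta_{t+1}=\theta_t+\alpha_t\big(r(s_t)+\gamma f_{\theta_t}(s_{t+1})-f_{\theta_t}(s_t)\big)\nabla_\theta f_{\theta_t}(s_t).
$$
The derivative of the ReLU at zero may be given any value in $[0,1]$. To a candidate function $f$ we attach
$$
e=V-f,\qquad E=\|e\|,\qquad u=Pe,\qquad g=r+\gamma Pf=V-\gamma u,\qquad \rho=g-f=e-\gamma u .
$$
Thus $g$ is the Bellman target and $\rho$ is the Bellman residual.

### 3.3 Fixed Point and Stationary Solutions

A parameter $\theta$ is a *stationary solution* if $\int\rho\,\nabla_\theta f_\theta\,d\mu=0$. We then call $f_\theta$ stationary at width $n$, and define
$$
\mathcal E_n=\inf\{\|V-f\|:\ f\text{ is stationary at width }n\}.
$$

**Lemma 3.1 (Cellwise Orthogonality).** *A continuous piecewise affine $f$ with at most $n$ knots is stationary at width $n$ if and only if*
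$$
\int_I\rho\,q\,d\mu=0\quad\text{for every cell }I\text{ and every affine }q. \tag{1}
$$

*Proof.* Each knot $x$ is the zero of $w_is+b_i$ for some unit with $v_iw_i\ne0$. The equations for $w_i,b_i$ make $\rho$ orthogonal to affine functions on one side of $x$. Those for $w_0,b_0$ do so on the whole interval. Taking differences gives (1).

Conversely, represent each knot $x$ by a multiple of $(s-x)_+$, and set $w_i=0$, $b_i=-1$ in unused units. Every component of the gradient is then affine on each cell, so (1) gives stationarity. ∎

**Lemma 3.2 (Limits of TD(0)).** *Suppose that the chain is positive Harris recurrent, and that the $\alpha_t$ are nonincreasing with $\sum\alpha_t=\infty$. Almost surely, if $\theta_t$ converges to some $\theta$, then the function $f_\theta$ is stationary at width $n$.*

*Proof.* Almost surely the empirical law of $(s_t,s_{t+1})$ converges weakly to the stationary law of a transition. Consider any coordinate used in the first half of the preceding proof. Its update is bounded along the run, and is jointly continuous at $(\theta,s,s')$ for all but at most one $s$. Its Cesàro means therefore converge to the mean update at $\theta$. By summation by parts, so do its $\alpha_t$-weighted means. These tend to zero because $\theta_t$ converges. Hence (1) holds. ∎

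## 4 Regularity and Mixing Conditions

### 4.1 Regular Chains

**Assumption 4.1 (Regular Chain).** The chain on $[0,1]$ has a transition density that equals $p_+$ for $s<s'$ and $p_-$ for $s>s'$. Both functions are $C^3$ on the corresponding closed triangles. The density $m$ is positive and $C^1$.

Define the *diagonal jump*
$$
j(s)=p_+(s,s)-p_-(s,s).
$$
It is the excess density of very short steps to the right over very short steps to the left. It vanishes for reversible chains.

**Assumption 4.2 (Simple Inflections).** $V\in C^3[0,1]$, and every zero of $V''$ is simple and lies in $(0,1)$.

Under Assumption 4.1, $P$ gains one derivative up to order three (Appendix A.3), so $r\mapsto V$ is an isomorphism of $C^3[0,1]$. Assumption 4.2 therefore holds for an open dense set of $C^3$ rewards.

### 4.2 Bottleneck Chains

Fix $\beta>1$ and $\varepsilon\in[0,1]$, and put
$$
a=\frac1{1+\beta},\qquad \tau=\varepsilon^{-a}\in[1,\infty],\qquad \lambda(s)=a(s+\varepsilon)^{-1-a},\qquad \Lambda(s)=\int_s^1\lambda .
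$$
From $s$, the chain moves to the first point in $(s,1]$ of a Poisson process with intensity $\lambda$. If there is none, it restarts at a uniform point. Its transition density is
$$
p(s,s')=\lambda(s')\exp\big(\Lambda(s')-\Lambda(s)\big)\mathbf 1_{\{s'>s\}}+\exp(-\Lambda(s)). \tag{2}
$$
The identity $(s\exp(-\Lambda))'=(1+s\lambda)\exp(-\Lambda)$ shows that $m\propto1+s\lambda$. In particular $m\ge1-a$. Differentiating (2) gives, for bounded continuous $\varphi$,
$$
(P\varphi)'=\lambda\,(P\varphi-\varphi). \tag{3}
$$

For $\tau<\infty$, the chain is uniformly geometrically ergodic and satisfies Assumption 4.1 with $j=\lambda$. The expected time from $0$ to a restart is $1+\Lambda(0)\in[\tau,\tau+1]$. For $\tau=\infty$, the state space is $(0,1]$.

**Assumption 4.3 (Curvature at the Bottleneck).** $V$ is bounded and continuous. For some $s_1\in(0,1)$ and $M<\infty$, it is $C^3$ on $(0,s_1]$ and satisfies $V''\ne0$ and $|V'''(s)|\le M|V''(s)|/s$ there.

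This holds for every $V\in C^3[0,1]$ with $V''(0)\neq0$. It also holds for generic rewards.

**Lemma 4.4 (Generic Rewards).** *Let $\tau=\infty$ and $\gamma\in(0,1)$. If $r\in C^5[0,1]$ and $r'(0)\ne0$, then Assumption 4.3 holds.*

*Proof.* Equation (3) yields an expansion of $V$ at zero that can be differentiated. See Appendix A.1. ∎

### 4.3 Polynomial Ergodicity

**Lemma 4.5 (Polynomial Ergodicity).** *For $\tau=\infty$ and $t\ge1$,*
$$
\|P^t(s,\cdot)-\mu\|_{\rm TV}\le Cs^{-a\beta}t^{-\beta},\qquad \int\|P^t(s,\cdot)-\mu\|_{\rm TV}\,\mu(ds)\asymp t^{-\beta}.
$$

*Proof.* The restarts form a renewal process with polynomial tails. See Appendix A.2. ∎

## 5 Error Decomposition

Assumptions 4.1 and 4.2 are in force in Sections 5 and 6.

### 5.1 Decomposing the Error over Cells

A *mesh* is a finite partition of $[0,1]$ into intervals. We again speak of its cells and knots. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are affine on each cell, with jumps allowed. The contraction $f\mapsto\Pi(r+\gamma Pf)$ has a unique fixed point, the *broken solution* of the mesh. It satisfies
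$$
\rho=g-\Pi g,\qquad e=V-\Pi V+\gamma\Pi u,\qquad E\le\frac{\|V-\Pi V\|}{1-\gamma}. \tag{4}
$$

Call the mesh *balanced* if its broken solution is continuous. By Lemma 3.1, the stationary functions at width $n$ are exactly the broken solutions of balanced meshes with at most $n$ knots.

Let $L(I)$ and $R(I)$ be the limits of $\rho$ at the left and right ends of a cell. Since $g$ is continuous, a mesh is balanced exactly when $R$ of each cell equals $L$ of the next. For a cell $[x,y]$, put
$$
\kappa=\max_I|V''|,\qquad S=\kappa h^2,
$$
$$
L^\circ=h^2\!\int_0^1 t(1-t)^2V''(x+th)\,dt,\qquad R^\circ=h^2\!\int_0^1 t^2(1-t)V''(x+th)\,dt .
$$

**Lemma 5.1 (Cell Estimates).** *On every cell of every mesh, the broken solution satisfies*
$$
|g''-V''|+|g'''-V'''-\gamma jV''|\le C(\kappa h+E), \tag{5}
$$
$$
\max\{|L-L^\circ|,|R-R^\circ|\}\le C_1(hS+h^2E). \tag{6}
$$
*Moreover, $E/\|\rho\|\to1$ as the largest cell length tends to zero.*

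*Proof.* Differentiate $u=Pe$ inside a cell, keeping the contribution of the diagonal. See Appendix A.3. ∎

The term $\gamma jV''$ in (5) persists as the error tends to zero. It determines where the knots lie.

### 5.2 Distribution of the Knots

Define
$$
\nu(s)=\big(m(s)V''(s)^2\big)^{1/5}\exp\Big(-\frac\gamma{10}\int_0^sj\Big),\qquad K(J)=\frac1{720}\Big(\int_J\nu\Big)^4\int_J\frac{m\,V''^2}{\nu^4}.
$$

**Lemma 5.2 (Knot Law).** *Consider any sequence of balanced meshes with $E\to0$. Let $J$ be a compact interval of positive length on which $V''\ne0$, and let $N$ be the number of knots in $J$. Uniformly over the cells $[x,y]$ that meet $J$,*
$$
h=(1+o(1))\frac{\int_J\nu}{N\nu(x)},\qquad\text{and}\qquad \int_J\rho^2d\mu=(1+o(1))\frac{K(J)}{N^4}.
$$

*Proof.* We compute the change of $\log(m\rho^2)$ across one cell and sum over cells. See Appendix A.4. ∎

## 6 TD(0): Exact Error Asymptotics for Regular Chains

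### 6.1 Existence of Accurate Stationary Solutions

Let $J_0,\dots,J_Q$ be the intervals into which the zeros of $V''$ divide $[0,1]$. Lemma 5.2 fixes the distribution of knots within each of them. The allocation between them is free.

**Lemma 6.1 (Balanced Meshes).** *Let $\pi_0,\dots,\pi_Q>0$ sum to one. For all large $n$ there is a balanced mesh with at most $n$ knots, of which $\pi_kn+O(1)$ lie in $J_k$. All its cells satisfy $h\ge c/n$ and $S\le Cn^{-2}$.*

*Proof.* We truncate the differences in (6), solve the truncated matching equations by Brouwer's theorem, and show that the truncation is inactive. See Appendix A.5. ∎

### 6.2 The Approximation Factor

**Theorem 6.2 (Exact Error of the Best Stationary Solution).** *Under Assumptions 4.1 and 4.2, for every $\gamma\in[0,1)$,*
$$
\lim_{n\to\infty}n^2\mathcal E_n=\mathcal C:=\Big(\sum_{k=0}^QK(J_k)^{1/5}\Big)^{5/2}.
$$

*Proof.* Lemma 5.2 gives the error of each allocation, and Lemma 6.1 realizes the best allocation. See Appendix A.6. ∎

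The best network of width $n$, stationary or not, has error $(\mathcal C_0+o(1))n^{-2}$, where
$$
\mathcal C_0=720^{-1/2}\Big(\int_0^1(mV''^2)^{1/5}\Big)^{5/2}.
$$
This is the classical free-knot constant. Its upper bound is the case $\gamma=0$ of the theorem. Its lower bound is Hölder's inequality applied to the squared cell errors, which are asymptotic to $mV''^2h^5/720$. Thus $\mathcal C/\mathcal C_0$ replaces the linear factor $1/(1-\gamma)$.

**Corollary 6.3 (Cost of Bootstrapping).**

1. *We have $1\le\mathcal C/\mathcal C_0\le\exp(\frac\gamma5\int_0^1|j|)$. The ratio equals one if and only if $\gamma j\equiv0$.*
2. *For two-step TD, the corresponding ratio equals one on every regular chain.*
3. *Fix $V\in C^3[0,1]$ with $V''>0$, and give each bottleneck chain the reward $V-\gamma PV$. As $\tau\to\infty$,*
$$
\mathcal C/\mathcal C_0=\exp\big(\gamma\tau/5+O(\log\tau)\big).
$$

*Proof.* Put $\nu_0=(mV''^2)^{1/5}$. Hölder's inequality gives $720K(J)\ge(\int_J\nu_0)^5$, with equality exactly when $\nu/\nu_0$ is constant on $J$. Bounding $\nu/\nu_0$ by its extreme values gives the upper bound in part 1.

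Two-step TD has the stationary solutions of the MRP with kernel $P^2$, reward $r+\gamma Pr$ and discount $\gamma^2$. Split $\int p(s,y)p(y,s')\,dy$ at $s$ and $s'$. This shows that $P^2$ is regular and has no diagonal jump, which proves part 2.

For part 3, $K$ is unchanged by rescaling $\nu$, so take $\nu=\nu_0\exp(\gamma\Lambda/10)$. Uniformly in $\tau$, we have $\mathcal C_0\asymp1$ and $\int\nu_0^5\nu^{-4}\asymp1$. Also $\Lambda\le\tau$ everywhere, and $\Lambda\ge\tau-2$ on $[0,\varepsilon^{1+a}]$. Hence $\int\nu=\exp(\gamma\tau/10+O(\log\tau))$. ∎

## 7 TD(0): Error Lower Bounds under Polynomial Mixing

Corollary 6.3 lets the width tend to infinity first, so it says nothing about a given width or about $\tau=\infty$. We now prove a bound that is uniform in both parameters. Throughout this section, the chain is a bottleneck chain, $\gamma\in(0,1)$, Assumption 4.3 holds, and $f$ is stationary.

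### 7.1 Setup: An Energy along the State Space

Define the continuous functions
$$
d=u-e,\qquad \Phi=(1-\gamma)e^2+\gamma d^2,\qquad \Psi=\Phi\lambda^4/V''^2,
$$
the last on $(0,s_1]$. By (3), $u'=\lambda d$. Therefore, inside each cell,
$$
\Phi'=2\rho e'+2\gamma\lambda d^2. \tag{7}
$$
This is a multiplier identity of Rellich type. On a short cell, (1) makes the integral of the first term negligible.

Direct differentiation gives
$$
\frac{|\lambda'|}{\lambda}+\frac{|m'|}{m}+\frac{|V'''|}{|V''|}\le k(s):=\frac{M+3}s\qquad\text{on }(0,s_1].
$$
Also $\lambda(s)\ge a(2s)^{-1-a}$ for $s\ge\varepsilon$. Given $\omega\in(0,(1-\gamma)/2]$, we can therefore choose $s_0\le s_1$, independent of $\varepsilon$, such that
$$
k\le\omega\lambda\qquad\text{on }[\varepsilon,s_0]\setminus\{0\}. \tag{8}
$$
The next two lemmas concern a cell $I=[x,y]$ with $2\varepsilon\le y\le s_0$. Their constants depend only on $\gamma$.

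**Lemma 7.1 (Energy Controls Cell Length).** *There are $\zeta\in(0,1/4]$ and $c_1>0$ such that*
$$
\Psi(y)\ge c_1\min\{\lambda(y)h,\zeta\}^4 .
$$

*Proof.* Otherwise $\rho$ cannot change sign often enough to satisfy (1). See Appendix A.7. ∎

Call the cell *short* if $\lambda(y)h\le\zeta$.

**Lemma 7.2 (Energy Decay).** *If $\omega$ is small enough in terms of $\gamma$, every short cell satisfies*
$$
x\ge y/2,\qquad h\,\Phi(y)\le C\int_Id^2,\qquad \Psi(x)\le\Psi(y)\exp\Big(-c\int_I\lambda\Big).
$$

*Proof.* Integrate (7) and use (1). See Appendix A.8. ∎

### 7.2 Error Bound at Every Width

**Theorem 7.3 (Exponential Width and Error Floor).** *Let $\beta>1$ and $\gamma\in(0,1)$, and let $V$ satisfy Assumption 4.3. There is $c=c(\beta,\gamma,V)>0$ such that the bottleneck MRP with value function $V$ satisfies*
$$
\mathcal E_n\ge c\,\min\Big\{1,\frac{\exp(c\tau)}{n^2}\Big\}\qquad\text{for all }n\ge1\text{ and }\tau\in[1,\infty].
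$$
*In particular, on the polynomially mixing chain $\tau=\infty$, we have $\inf_n\mathcal E_n>0$ for every $r\in C^5[0,1]$ with $r'(0)\ne0$.*

*Proof.* An accurate solution has a knot of small energy. The cell to its left is short, so the next knot has still smaller energy. Repeating this step produces exponentially many knots when $\tau<\infty$, and infinitely many when $\tau=\infty$. See Appendix A.9. ∎

By Lemma 3.2, almost every run of TD(0) whose parameters converge has limiting error at least $\mathcal E_n$. This holds for every initialization and every schedule $\alpha_t=\alpha_0(1+t)^{-\eta}$ with $\eta\in(0,1]$.

## 8 Conclusion and Discussion

For a linear class, the approximation factor of the TD fixed point is bounded in terms of the discount alone. For trained ReLU features on a regular chain, it is governed by the diagonal jump of the transition density. It can be exponential in the crossing time of a bottleneck. In the polynomially mixing limit, stationary solutions cease to be consistent as the width grows.

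These results concern stationary solutions and limits of convergent runs. We have not shown that the solutions of Lemma 6.1 attract the iterates. Nor does Theorem 7.3 exclude runs that remain accurate without converging.

Open questions include:

1. The stability of the balanced meshes under the TD dynamics.
2. The long-run behavior of nonconvergent runs at $\tau=\infty$.
3. Whether multi-step returns also remove the floor at $\tau=\infty$.
4. The analogue of Theorem 6.2 in higher dimension, with more layers, or without the affine term.

## A Appendix

### A.1 Proof of Lemma 4.4: Generic Rewards

**1) A differential equation.** Put $U=PV$, $b=1-\gamma$ and $\mathcal D=\lambda^{-1}\frac d{ds}=\frac{s^{1+a}}a\frac d{ds}$. Equation (3) and $V=r+\gamma U$ give $(b-\mathcal D)U=r$. Hence $(b-\mathcal D)\mathcal D^iU=\mathcal D^ir$ for $i\le5$.

In the variable $\xi=s^{-a}$ we have $\mathcal D=-d/d\xi$. Every solution of $(b-\mathcal D)W=G$ therefore has the form
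$$
W(\xi)=W(1)\exp(-b(\xi-1))+\int_1^\xi\exp(-b(\xi-\xi'))G(\xi')\,d\xi',
$$
and inherits any power decay of $G$. For $1\le i\le5$ we have $\mathcal D^ir=O(s^{1+ia})$, so $\mathcal D^iU=O(s^{1+ia})$.

**2) Expansion.** Using the equation twice,
$$
V=\frac rb+\frac\gamma{b^2}\big(\mathcal Dr+\mathcal D^2U\big).
$$
The operator $(d/ds)^i$ is a linear combination of $s^{-i-la}\mathcal D^l$ for $1\le l\le i$. Thus $(\mathcal D^2U)^{(i)}=O(s^{1+2a-i})$ for $i\le3$. As $s\to0$, we obtain
$$
V''(s)\sim\frac{\gamma(1+a)r'(0)}{b^2}\,s^{a-1},\qquad V'''(s)=O(s^{a-2}).
$$
These imply Assumption 4.3. ∎

### A.2 Proof of Lemma 4.5: Polynomial Ergodicity

**1) Restart times.** From $s$, the time $D$ of the first restart is one plus a Poisson variable of mean $\Lambda(s)=s^{-a}-1$. Let $T$ have the law of $D$ under a uniform start. The set $\{\Lambda\ge t\}$ has length $\asymp t^{-1-\beta}$ and $\mu$-measure $\asymp t^{-\beta}$. Poisson tail and moment bounds give
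$$
\mathbb P(T>t)\le Ct^{-1-\beta},\qquad \mathbb P_s(D>t)\le Cs^{-a\beta}t^{-\beta},\qquad \mathbb P_\mu(D>t)\le Ct^{-\beta}.
$$

**2) Upper bounds.** We use the following renewal theorem, which follows from the scalar case of Gouëzel (2004, Theorem 1.1). If an aperiodic integer lifetime satisfies $\mathbb P(T>t)=O(t^{-1-\beta})$, then the probability of a renewal at time $t$ is $1/\mathbb ET+O(t^{-\beta})$.

Conditioning on $D$, the probability $q_i(s)$ of a restart at time $i$ satisfies
$$
|q_i(s)-1/\mathbb ET|\le\mathbb P_s(D>i/2)+Ci^{-\beta}.
$$
Decompose both $P^t(s,\cdot)$ and $\mu$ according to the time since the last restart. Their distance is at most
$$
\mathbb P_s(D>t)+\sum_{i=1}^t|q_i(s)-1/\mathbb ET|\,\mathbb P(T>t-i)+\sum_{i\ge t}\mathbb P(T>i).
$$
Splitting the first sum at $t/2$ gives both upper bounds.

**3) Lower bound.** Until a restart, each step lowers $\Lambda$ by a standard exponential variable. If $\Lambda(s)\ge3t$, then $P^t(s,\{\Lambda\ge t\})\ge1/2$, whereas $\mu(\Lambda\ge t)\to0$. Such states $s$ have $\mu$-measure at least $ct^{-\beta}$. ∎

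### A.3 Proof of Lemma 5.1: Cell Estimates

**1) Projection on one cell.** Write $|\cdot|_\infty$ for the supremum on the cell, and use the coordinate $t=(s-x)/h$. Since $m\asymp1$, we have $|\Pi\varphi|_\infty\le C|\varphi|_\infty$. The slope of $\Pi\varphi$ is a weighted average of difference quotients of $\varphi$. Consequently
$$
|(\Pi\varphi)'|\le|\varphi'|_\infty,\qquad |\varphi-\Pi\varphi|_\infty+h\,|(\varphi-\Pi\varphi)'|_\infty\le Ch^2|\varphi''|_\infty. \tag{9}
$$
On the cell, $m=m(x)(1+O(h))$. Replacing $m$ by a constant therefore changes $\varphi-\Pi\varphi$ by at most $Ch^3|\varphi''|_\infty$.

For constant weight on $[0,1]$, integration by parts gives
$$
(\varphi-\Pi\varphi)(1)=\varphi(1)-\int_0^1(6t-2)\varphi\,dt=\int_0^1t^2(1-t)\varphi''\,dt,
$$
with the reflected formula at $0$. So $L^\circ,R^\circ$ are the endpoint values of $V-\Pi V$ for constant weight.

**2) Derivatives of $u$.** Let $P_i$ have kernel $\partial_s^ip$ off the diagonal, and let $j_i$ be the diagonal jump of this kernel. Inside a cell, $(P_ie)'=-j_ie+P_{i+1}e$ for $i\le2$, and $|P_ie|\le CE$ for $i\le3$. Since $j_0=j$ and $e''=V''$,
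$$
|u|\le CE,\qquad |u'|\le C(|e|+E),\qquad |u''|+|u'''+jV''|\le C(|e'|+|e|+E).
$$
By (4) and (9), we get first $|e|\le C(S+E)$ and then $|e'|\le C(\kappa h+E)$. As $g=V-\gamma u$, this proves (5). Applying Step 1 to $\rho=g-\Pi g$ proves (6).

**3) Error and residual.** We have $\rho=(I-\gamma P)e$ and $\Pi\rho=0$, so
$$
e-\rho=\gamma(I-\gamma P)^{-1}P(I-\Pi)\rho.
$$
The operator $P$ is compact on $L^2(\mu)$, and $\Pi\to I$ strongly as the largest cell length tends to zero. Hence $\|P(I-\Pi)\|=\|(I-\Pi)P^*\|\to0$. ∎

### A.4 Proof of Lemma 5.2: Knot Law

**1) Shape of the residual.** Since $V$ is affine on no interval, $E\to0$ forces the largest cell length to zero. All estimates below are uniform over cells that meet $J$.

Let $H(t)=6t^2-6t+1$. Then $H(0)=H(1)=1$ and $\int_0^1H^2=1/5$. For constant weight, the projection error of $s^2/2$ is $h^2H/12$. By (5) and Step 1 of A.3,
$$
\rho=\frac{h^2}{12}\big(V''(x)H+o(1)\big),\qquad g'-\Pi g'=\frac{h^2}{12}\big((V'''+\gamma jV'')(x)H+o(1)\big). \tag{10}
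$$

**2) Change across a cell.** The functions $\rho'=g'-f'$ and $g'-\Pi g'$ differ by an affine function. By orthogonality and (10),
$$
\big[m\rho^2\big]_x^y=\int_Im'\rho^2+2\int_Im\rho\,(g'-\Pi g')
=\frac h5\,(m\rho^2)(x)\Big[\Big(\frac{m'}m+\frac{2V'''}{V''}+2\gamma j\Big)(x)+o(1)\Big].
$$

**3) Summation.** The mesh is balanced, so $\rho$ is continuous and the increments of $\log(m\rho^2)$ telescope. At the endpoints of the cells under consideration,
$$
\log(m\rho^2)(x)=\frac15\log(mV''^2)(x)+\frac{2\gamma}5\int_0^xj+\text{const}+o(1),
$$
where the constant depends on the mesh. By (10), $(m\rho^2)(x)=(1+o(1))(mV''^2)(x)h^4/144$. Hence $h\nu(x)=(1+o(1))\sigma$ for a number $\sigma$ common to these cells.

Summing gives $N\sigma=(1+o(1))\int_J\nu$, which is the first claim. Each cell contributes $(1+o(1))(mV''^2)(x)h^5/720$ to $\int\rho^2d\mu$. The second claim follows by a Riemann sum. ∎

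### A.5 Proof of Lemma 6.1: Balanced Meshes

Let $z_1<\dots<z_Q$ be the zeros of $V''$. Let $\sigma_k$ be its sign on $J_k$, and put $Y=|V''|$. Fix $\Delta<\frac13\min_k|J_k|$ so small that $V'''$ is within one percent of $V'''(z_k)$ on each $[z_k-\Delta,z_k+\Delta]$.

**1) Signs and sizes.** The function $Y$ is comparable to the distance to its zero set, or to $1$ if that set is empty. So every interval has $\kappa\ge ch$, and $Y\ge c\kappa$ on at least half of it. Hence
$$
\sigma_kL^\circ\asymp\sigma_kR^\circ\asymp S\qquad\text{for cells in }\overline{J_k}. \tag{11}
$$
A *crossing cell* has the form $[z_k-A,z_k+B]$ with $A,B\in[0,\Delta]$. On such a cell $S\asymp h^3$, and direct integration gives
$$
\Big|\frac{60R^\circ}{V'''(z_k)h^2}-(3B-2A)\Big|\le\frac h{20},\qquad \Big|\frac{60L^\circ}{V'''(z_k)h^2}-(2B-3A)\Big|\le\frac h{20}.
$$
Therefore
$$
|R^\circ-L^\circ|\ge cS,\qquad \sigma_kR^\circ\ge cS\ \text{ if }B\ge A,\qquad \sigma_{k-1}L^\circ\ge cS\ \text{ if }A\ge B. \tag{12}
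$$

**2) Truncation.** Let $\hat L$ be the number nearest to $L$ subject to
$$
|\hat L-L^\circ|\le\min\{c_*,\,C_1h+1/n\}\,S, \tag{13}
$$
and define $\hat R$ likewise. Choose $c_*$ so small that (11) and (12) hold for $\hat L,\hat R$, with different constants. We allow cells of length zero, and set $\hat L=\hat R=0$ on them.

These values depend continuously on the knots. Indeed, $\Pi$ is strongly continuous in the knots, so $f=\sum_{i\ge0}(\gamma\Pi P)^i\Pi r$ is continuous in $L^2$, and $g$ is continuous in the supremum norm. This handles cells of positive length. On a collapsing cell, $|\hat L|+|\hat R|\le CS\to0$.

**3) A fixed point.** Group $k$ consists of $n_k=\lfloor\pi_kn\rfloor-1$ cells filling an interval $[y_k^-,y_k^+]$. We fix $y_0^-=0$ and $y_Q^+=1$. For $1\le k\le Q$, we let
$$
y_{k-1}^+\in[z_k-\Delta,z_k],\qquad y_k^-\in[z_k,z_k+\Delta].
$$
Consecutive groups are separated by one crossing cell. Describe the inner knots of a group by their relative positions $0\le\xi_1\le\dots\le\xi_{n_k-1}\le1$. The variables $(y,\xi)$ range over a product $X$ of intervals and simplices.

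To each movable knot of group $k$, assign the force
$$
F=\sigma_k\big(\hat L(\text{cell to its right})-\hat R(\text{cell to its left})\big).
$$
Add each force to the corresponding coordinate and project back onto $X$. By Brouwer's theorem this map has a fixed point. At that point, no coordinate can move within $X$ in the direction of a nonzero force.

Suppose that a group contains a cell of length zero. Then it contains one adjacent to a cell of the group with positive length. By (11), their common knot is pushed into the latter, a contradiction. So all cells of the groups have positive length, and all inner forces vanish.

If $y_k^-=z_k$, the crossing cell lies in $\overline{J_{k-1}}$. Then (11) gives $F>0$ at $y_k^-$, again a contradiction. Symmetrically, $y_{k-1}^+\ne z_k$.

**4) Estimates within a group.** At each endpoint $x$ of a cell in group $k$, let $W(x)$ be the value of $|\hat L|$ or $|\hat R|$ taken from within the group. This is well defined by Step 3. Put $t_k^2=\max W$.

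On a cell of the group, let $\varrho=\max Y/\min Y$. The probability densities $12t^2(1-t)$ and $12t(1-t)^2$ have total variation distance $3/8$. Together with (11), this gives
$$
\max\Big\{\frac{R^\circ}{L^\circ},\frac{L^\circ}{R^\circ}\Big\}\le\min\Big\{C,\ 1+\frac38(\varrho-1)\Big\}\le\varrho^{\vartheta}
$$
for some fixed $\vartheta\in(0,1)$. Such a $\vartheta$ exists because the logarithm of the middle expression, divided by $\log\varrho$, is continuous and less than one on $(1,\infty)$, with limits $3/8$ and $0$. If $Y$ is monotone on the cell, the larger of $|L^\circ|,|R^\circ|$ belongs to the end where $Y$ is larger.

Walk from a maximizer of $W$ to any endpoint $x$ in the group, and bound the factor by which $W$ decreases.

- Replacing $L^\circ,R^\circ$ by $\hat L,\hat R$ costs a bounded factor in total, by (13) and $\sum(C_1h+1/n)\le C$.
- Cells outside the $\Delta$-neighborhoods of the zeros cost a bounded factor in total, since $\log Y$ has bounded variation there.
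- At most two cells straddle the boundary of such a neighborhood, and each costs at most $C$.
- Inside a neighborhood, $Y$ is monotone on each side of the zero. Moving away from the zero costs nothing. Moving toward it costs a telescoping product of at most $(C/Y(x))^\vartheta$.

Thus $W(x)\ge ct_k^2Y(x)^\vartheta$. A cell with $h\le\Delta$ has an endpoint where $Y\ge c\kappa$. A longer cell has $S\ge c$, while $t_k\le C$. By (11), every cell of the group therefore satisfies
$$
ct_k^2\kappa^\vartheta\le S\le Ct_k^2 .
$$
The lower bound gives $h\ge ct_k$, so $t_k\le C/n$. The upper bound gives $h\le Ct_k$ for the cells covering the middle third of $J_k$, so $t_k\ge c/n$.

**5) The outer forces vanish.** Suppose that $y_k^-=z_k+\Delta$. By (12), the crossing cell has $\sigma_k\hat R\ge c\Delta^3$, while the next cell has $|\hat L|\le Cn^{-2}$. For large $n$ this gives $F<0$, a contradiction. The case $y_{k-1}^+=z_k-\Delta$ is symmetric.

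Hence all forces vanish. By (12), a crossing cell $[x,y]$ has $S\asymp\max\{W(x),W(y)\}$. It also has $\kappa=\max\{Y(x),Y(y)\}$. So every cell of the mesh satisfies
$$
cn^{-2}\kappa^\vartheta\le\kappa h^2\le Cn^{-2}. \tag{14}
$$

**6) The truncation is inactive.** By (14) and $\kappa\ge ch$,
$$
c/n\le h\le Cn^{-2/3},\qquad \kappa\ge cn^{-2/(3-\vartheta)}.
$$
In particular $n\kappa\to\infty$ uniformly. By (4) and (9), $E\le Cn^{-2}$. The right side of (6) is therefore $(C_1h+o(1/n))S$, which is below the threshold in (13) for large $n$. Thus $\hat L=L$ and $\hat R=R$ on every cell, and the mesh is balanced. ∎

### A.6 Proof of Theorem 6.2: Exact Error

For small $\eta>0$, let $J_k^\eta$ be the compact interval obtained by removing length $\eta$ from each end of $J_k$. By Lemma 5.1, we may replace $E$ by $\|\rho\|$ along any sequence with $E\to0$.

**1) Upper bound.** Take the meshes of Lemma 6.1. They have $E\le Cn^{-2}$, and $|\rho|\le Cn^{-2}$ by (5) and (9). The removed pieces contribute at most $C\eta n^{-4}$ to $\|\rho\|^2$. Since $h\ge c/n$, they contain at most $C\eta n+O(1)$ knots. Apply Lemma 5.2 on each $J_k^\eta$ and let $\eta\to0$. This gives
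$$
\limsup n^4\mathcal E_n^2\le\sum_kK(J_k)\pi_k^{-4}.
$$
The choice $\pi_k\propto K(J_k)^{1/5}$ makes the right side equal to $\mathcal C^2$.

**2) Lower bound.** Take stationary functions with $E\le\mathcal E_n+n^{-3}$. Then $E\to0$ by Step 1. If $N_k$ knots lie in $J_k^\eta$, then $\sum N_k\le n$. Lemma 5.2 and Hölder's inequality give
$$
\|\rho\|^2\ge(1-o(1))\sum_k\frac{K(J_k^\eta)}{N_k^4}\ge\frac{1-o(1)}{n^4}\Big(\sum_kK(J_k^\eta)^{1/5}\Big)^5.
$$
Let $n\to\infty$ and then $\eta\to0$. ∎

### A.7 Proof of Lemma 7.1: Energy Controls Cell Length

**1) A window.** Let $\ell=\min\{h,\zeta/\lambda(y)\}$. By (8), the window $[y-\ell,y]$ lies in $[y/2,y]$, and on it
$$
\lambda\le2\lambda(y),\qquad \int_{y-\ell}^y\lambda\le2\zeta,\qquad \int_{y-\ell}^yk\le2\omega\zeta. \tag{15}
$$
Since $\Phi\ge c(|e|+|u|)^2$, it suffices to show that, for some small absolute $\zeta$,
$$
|e(y)|+|u(y)|\ge\zeta|V''(y)|\ell^2. \tag{16}
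$$
Changing all signs if necessary, assume $V''>0$ on $(0,s_1]$. Use the coordinate $t=y-s\in[0,h)$, with dots for derivatives. Put
$$
G_1(t)=\int_0^t\rho m,\qquad G_2(t)=\int_0^tG_1 .
$$
By (1), $G_1(h)=G_2(h)=0$.

**2) Signs near the right end.** Suppose that (16) fails along a sequence of examples with $\zeta\to0$. Let $Z=V''(y)\ell^2+|e'(y-)|\ell$. By (15), both $V''/V''(y)$ and $m/m(y)$ tend uniformly to one on the window.

Along a subsequence, $e/Z$ as a function of $\xi=t/\ell$ converges in $C^1[0,1]$ to $A\xi+B\xi^2/2$, where $B\ge0$ and $|A|+B=1$. From $\dot u=\lambda(e-u)$ and (15), we get $u/Z\to0$ uniformly. So $\rho/Z$ has the same uniform limit as $e/Z$.

Far enough along the subsequence, there is thus a $t_0\in(0,\ell)$ at which one of the following holds:

- (a) $e,\dot e,\rho,G_1$ are all positive. This occurs if $A\ge0$, with $t_0=\ell/2$.
- (b) $e,\rho,G_1,G_2$ are all negative. This occurs if $A<0$, with $t_0/\ell$ small and fixed.

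**3) Propagation through the cell.** Put $\chi=\dot e/\lambda+(1-\gamma)e$. Then
$$
\dot\rho=\lambda(\chi-\rho),\qquad \dot\chi=V''/\lambda+\big(1-\gamma-(1/\lambda)'\big)\dot e .
$$
The function $(1/\lambda)'=(1+a)(s+\varepsilon)^a/a$ increases with $s$, and is at most $\omega$ at $y$. It is therefore less than $1-\gamma$ on the whole cell. Hence $\chi$ increases wherever $\dot e\ge0$. Also $\dot e$ increases throughout.

In case (a), $\chi>0$ on $[t_0,h)$. So $\rho$ stays positive and $G_1(h)>0$, a contradiction.

In case (b), $\chi<0$ for as long as $\dot e<0$, and $\chi$ increases afterwards. So on $[t_0,h)$, once $\chi$ is positive it stays positive. The function $\rho$ can become positive only after $\chi$ has, and then it also stays positive. Thus $G_1$ is first nonincreasing and then increasing on $[t_0,h]$. Since $G_1(t_0)<0=G_1(h)$, it is nonpositive there. Hence $G_2(h)\le G_2(t_0)<0$, a contradiction. ∎

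### A.8 Proof of Lemma 7.2: Energy Decay

For a short cell, (15) holds with $\ell=h$, and $x\ge y/2$. The constants below do not depend on $\omega$.

**1) Size estimates.** Put $D=\max_I|d|$. Since $u'=\lambda d$, the function $u$ varies by at most $D$ on $I$. By (1), $\rho=(1-\gamma)u-d$ vanishes somewhere in $I$. Hence $|u|,|e|,|\rho|\le CD$ and $\Phi\le CD^2$ on $I$.

By (15), $|V''|$ varies by a factor of at most two on $I$. The second difference of $e$ at the ends and midpoint then gives $|V''|h^2\le CD$. It follows that $|e'|,|d'|\le CD/h$, and so
$$
\int_Id^2\ge chD^2\ge ch\,\Phi(y).
$$

**2) The orthogonal term.** Let
$$
q(s)=\frac{e'(y-)+V''(y)(s-y)}{m(y)}.
$$
The relative variations of $m$ and $V''$ on $I$ are $O(\int_Ik)$. Therefore $|e'-mq|\le C(D/h)\int_Ik$. By (1) and (8),
$$
\Big|\int_I\rho e'\Big|=\Big|\int_I\rho\,(e'-mq)\Big|\le C\omega D^2\int_I\lambda .
$$

**3) Decay.** Integrating (7) gives, for small $\omega$,
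$$
\Phi(y)-\Phi(x)\ge(c-C\omega)D^2\int_I\lambda\ge c'\,\Phi(y)\int_I\lambda .
$$
So $\Phi(x)\le\Phi(y)\exp(-c'\int_I\lambda)$. The weight $\lambda^4/V''^2$ changes across $I$ by a factor of at most $\exp(4\omega\int_I\lambda)$. Taking $\omega\le c'/8$ completes the proof. ∎

### A.9 Proof of Theorem 7.3: Exponential Width and Error Floor

Fix $\omega$ as in Lemma 7.2, and then $s_0$ as in (8). Let $J=[s_0/2,s_0]$. On $J$, the functions $m,\lambda,|V''|$ are bounded above and below uniformly in $\varepsilon$. Every $f$ with at most $n$ knots therefore satisfies
$$
E^2\ge c\sum_I|I\cap J|^5\ge cn^{-4}. \tag{17}
$$
This proves the bound when $\varepsilon>s_0/16$, since $\tau$ is then bounded. Assume from now on that $\varepsilon\le s_0/16$. Let $f$ be stationary with $E\le E_0$, where $E_0>0$ is a small constant.

**1) A knot of small energy.** By (17), every $|I\cap J|$ is small when $E_0$ is small. So the cells contained in $J$ are short and cover at least half of $J$. Sum the second inequality of Lemma 7.2 over them, and use $\|d\|\le2E$. This gives a knot $y_*\in J$ with
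$$
\Psi(y_*)\le CE^2<c_1\zeta^4,
$$
provided $E_0$ is small enough.

**2) Descent.** Suppose that a knot $y\in[2\varepsilon,y_*]$ has $\Psi(y)<c_1\zeta^4$. By Lemma 7.1, the cell $[x,y]$ to its left is short. By Lemma 7.2, $x\ge y/2>0$, so $x$ is again a knot, and $\Psi(x)\le\Psi(y)$.

If $\varepsilon=0$, this step repeats forever, although $f$ has finitely many knots. Hence no stationary function has $E\le E_0$.

**3) Counting.** If $\varepsilon>0$, the same induction applies to every cell whose right end $y$ lies in $[2\varepsilon,y_*]$. Each is short and satisfies
$$
c_1(\lambda(y)h)^4\le\Psi(y)\le CE^2\exp\Big(-c\int_y^{y_*}\lambda\Big).
$$
The cells with $y\in[2\varepsilon,8\varepsilon]$ cover $[2\varepsilon,4\varepsilon]$, because $x\ge y/2$. For each of them $\int_y^{y_*}\lambda\ge9^{-a}\tau-C$, and so
$$
\int_I\lambda\le2\lambda(y)h\le CE^{1/2}\exp(-c\tau).
$$
There are at most $n$ such cells, and $\int_{2\varepsilon}^{4\varepsilon}\lambda=(3^{-a}-5^{-a})\tau\ge c$. Hence $E\ge c\exp(c\tau)n^{-2}$.

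Together with the alternative $E>E_0$, this proves the bound. The statement about rewards follows from Lemma 4.4. ∎
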